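# Learning Graphs with Topology Constraints to Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

*Abstract*—A graph with a prescribed type of topology can be learned from data by maximizing a Gaussian likelihood over generalized Laplacian matrices. Pavez, Egilmez and Ortega proposed choosing the topology first and the weights second. Their error bound is additive, involves the unknown optimal weights, and gives no approximation ratio. We sharpen that bound and give topology selection rules with ratios that hold whatever the conditioning of the data. Measured by the log-likelihood gained over the empty graph, the ratios are $1-1/k$ for $k$-partite graphs, $0.33$ for $k$-sparse graphs, $1/4-\epsilon$ for connected $k$-sparse graphs and matroid constraints, and $0.17$ for bounded degree graphs. For every monotone family closed under disjoint unions, graph learning and the maximum weight subgraph problem have the same approximability up to a factor $O(\log n)$. We also show that the $k$-sparse problem has no approximation scheme unless P = NP.

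## I. INTRODUCTION

Many methods for processing signals on graphs need a graph of a particular kind. Two channel filter banks use bipartite graphs, and fast filtering uses sparse ones. When the graph is learned from data, this requirement becomes a constraint on the estimator.

Let $\mathbb L_n^+$ be the set of symmetric positive definite $n\times n$ matrices with non-positive off-diagonal entries, called generalized graph Laplacians (GGL). The graph of $\mathbf L\in\mathbb L_n^+$ has edge weights $w_{ij}=-l_{ij}$. The following problem was posed in [1].

**Problem 1.** Given a similarity matrix $\mathbf S$ and a graph family $\mathcal F$, minimize
$$\mathcal J(\mathbf L)=-\log\det\mathbf L+\operatorname{tr}(\mathbf{SL})$$
over the matrices $\mathbf L\in\mathbb L_n^+$ whose graph belongs to $\mathcal F$.

The method of [1] has two steps. Graph topology inference (GTI) selects an edge set $\tilde E\in\mathcal F$. Graph weight estimation (GWE) then finds the minimizer $\mathbf L^\#$ of $\mathcal J$ among GGL matrices with edges in $\tilde E$. For entrywise non-negative $\mathbf S$, the main result [1, Theorem 4] compares $\mathbf L^\#$ with an optimum $\mathbf L^*$:
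$$\mathcal J(\mathbf L^\#)-\mathcal J(\mathbf L^*)\le 2\Big(\max_{e\notin\tilde E}w^*_e\Big)\sum_{e\notin\tilde E}s_e. \tag{1}$$
This suggests choosing $\tilde E$ with maximum total similarity. However, that choice can recover a vanishing fraction of the attainable improvement in likelihood (Example 1).

We seek a multiplicative guarantee. Rescaling the variables shifts $\mathcal J$ by a constant, so, as in [4], we measure from the cost $\mathcal J_0$ of the best diagonal matrix. An algorithm has *ratio* $\beta$ if its output is feasible and
$$\mathcal J_0-\mathcal J(\mathbf L^\#)\ge\beta\,\big(\mathcal J_0-\mathcal J(\mathbf L^*)\big)\quad\text{for every feasible }\mathbf L^*. \tag{2}$$

Our contributions are as follows.

First, in Section IV we prove two properties of the GGL likelihood. Once the diagonal is optimized, it has diminishing returns in the edge weights (Theorem 1). Moreover, the gains from inserting single edges bound the value of every competing graph (Theorem 2).

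Second, in Section V we replace (1) by a bound that is never larger (Theorem 3). We then state our main result, Theorem 4, which gives the ratios listed in Table I.

Third, in Section VI we construct the GTI rules that attain these ratios.

Finally, in Section VII we prove hardness results that limit further improvement.

Section II reviews earlier work, Section III sets up the problem, and Section VIII concludes.

## II. RELATED WORK

### A. Estimation of structured GGL matrices

Existence and duality for the unconstrained GGL estimator are treated in [2], [3]. Trees are learned exactly by the Chow–Liu algorithm [5], [1]. Kumar et al. [6] impose topologies through spectral constraints and prove convergence of their iterations, without a comparison to the global optimum. Echave-Sustaeta Rodríguez, Abiad and Röttger [7] sparsify the unconstrained estimate to $O(n/\epsilon^2)$ edges. Their additive loss is at most $n\epsilon^2$ plus a data dependent term.

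| Family | Paper | Guarantee |
|---|---|---|
| Trees | [5], [1] | exact |
| Monotone, or given number of components | [1] | additive bound (1) |
| $O(n/\epsilon^2)$ edges | [7] | additive bound |
| Sparse, matroid, bounded degree | [8], [9] | ratio depends on conditioning |
| $k$-partite, connected or not | this paper | $1-1/k$ |
| $k$-sparse | this paper | $0.33$ |
| Matroid, connected $k$-sparse | this paper | $1/4-\epsilon$ |
| Bounded degree | this paper | $0.17$ |
| Monotone, closed under disjoint unions | this paper | $\Omega(\alpha/\log n)$ |

TABLE I: Guarantees for graph learning. Here $\alpha$ is any ratio available for the maximum weight subgraph problem in the family.

### B. Greedy and local search methods

Our GTI rules adapt the greedy and exchange methods of submodular maximization [16]. Extensions to sparse concave maximization [8], [9] have ratios governed by restricted condition numbers, which are unbounded for $\mathcal J$. Kelner et al. [10] avoid condition numbers when recovering a true attractive model. They use supermodularity of conditional variances in sets of *vertices*. We work with sets of edges and assume no true model. To our knowledge, no ratio independent of the data was known for the $k$-partite, $k$-sparse or bounded degree cases of Problem 1.

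### C. Inequalities for M-matrices

Csikvári and Szegedy [11] proved a determinant inequality that gives the bound $f(E)\le h(E)$ of Corollary 1 for equal correlations. They also proved the bound $x_e\le1$ of Lemma 2 in their setting.

Theorem 1 is an analogue of Griffiths' second inequality [13], for Gaussian fields with all variances held fixed. Its proof uses Chen's theorem on Hadamard squares [12]. Lemma 2 uses the loop measure [14] and the first entrance tree of Aldous and Broder [15]. The prices in Corollary 1 are the standard marginal values of a submodular function [17]. The halving argument in Appendix B is modeled on Pyber's method for finding regular subgraphs [18].

## III. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph theoretic background

We identify a graph on $V=\{1,\dots,n\}$ with its set of unordered edges, and $K_n$ is the set of all pairs. The edges of $E$ inside $U\subset V$ form $E[U]$. For a vector $a$ indexed by edges or vertices, $a(T)$ is its sum over $T$. The vector $w_E$ equals $w$ on $E$ and is zero elsewhere, and $\mathbf 1_e$ is the indicator of an edge. Principal submatrices are written $\mathbf M_U$. A *correlation matrix* is positive definite with unit diagonal.

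**Definition 1.** A family $\mathcal F$ is *monotone* if it is closed under edge deletion. A monotone family is

- *additive* if $A\cup B\in\mathcal F$ whenever $A,B\in\mathcal F$ touch disjoint vertex sets;
- *$p$-swappable* if for all $A,B\in\mathcal F$ there are sets $Y_e\subset A$, for $e\in B\setminus A$, such that $|Y_e|\le p$, $(A\setminus Y_e)\cup\{e\}\in\mathcal F$, and each edge lies in at most $p$ of the sets $Y_e$.

Additive families include planar graphs, graphs without short cycles, and graphs with bounded treewidth or bounded component size.

**Proposition 1.** *The independent sets of a matroid are 1-swappable. Graphs with maximum degree at most $d$ are 2-swappable.*

*Proof.* In a matroid, take $Y_e=\emptyset$ if $A\cup\{e\}$ is independent. Any $t$ of the remaining edges of $B\setminus A$ are independent. They are spanned by the edges of $A$ in their fundamental circuits, so there are at least $t$ such edges. Hall's theorem gives distinct representatives, which we take as the sets $Y_e$.

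For degree bounds, consider each vertex of degree $d$ in $A$. Map the edges of $B$ at that vertex injectively to the edges of $A$ at that vertex. Let $Y_e$ consist of the at most two images of $e$. □

### B. Similarity matrix

We assume only that $\mathbf S$ is symmetric, with $s_{ii}>0$ and $s_{ij}<\sqrt{s_{ii}s_{jj}}$ for $i\ne j$. This is the usual condition for the GGL estimator to exist [2], [3]. Define $\mathbf R$ by
$$r_{ij}=\max(s_{ij},0)/\sqrt{s_{ii}s_{jj}}.$$

It suffices to prove our guarantees for $\mathbf S=\mathbf R$, in which case $\mathcal J_0=n$. Indeed, rescaling the variables preserves graphs, the differences $\mathcal J_0-\mathcal J$ and the products $s_ew_e$. Replacing negative entries by zero cannot increase the cost of any GGL matrix. It leaves the cost of the resulting GWE solution unchanged, since that solution has no edge where $r_e=0$ (Lemma 1).

For $0\le r<1$ we write
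$$h(r)=-\log(1-r^2),\qquad q(r)=\sqrt{h(r)},\qquad \omega(r)=\frac{h'(r)}2=\frac r{1-r^2},$$
and we abbreviate $h_e=h(r_e)$.

### C. Analysis of Problem 1

Our analysis goes through an auxiliary convex problem.

**Problem 2.** Given edge weights $w\ge0$ with adjacency matrix $\mathbf W$, find
$$g(w)=\max\{\,n-\mathcal J(\mathbf D-\mathbf W):\ \mathbf D=\operatorname{diag}(d_1,\dots,d_n),\ \mathbf D-\mathbf W\succ0\,\}.$$

Note that $g(0)=0$. The *gain* of an edge set and the optimal gain are
$$f(E)=\max\{g(w):w\ge0,\ w=w_E\},\qquad f^*=\max_{E\in\mathcal F}f(E).$$
Thus $f(\tilde E)=\mathcal J_0-\mathcal J(\mathbf L^\#)$, and (2) follows from $f(\tilde E)\ge\beta f^*$. The next lemma collects standard facts.

**Lemma 1.**

1. *Problem 2 has a unique solution, which is smooth in $w$. The matrix $\boldsymbol\Sigma(w)=(\mathbf D-\mathbf W)^{-1}=(\sigma_{ij})$ is a non-negative correlation matrix, with $\sigma_e>0$ if $w_e>0$. Also $\partial g/\partial w_e=2(r_e-\sigma_e)$.*
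2. *For every correlation matrix $\mathbf C$,*
$$g(w)\le 2\sum_e w_e(r_e-C_e)-\log\det\mathbf C, \tag{3}$$
*with equality at $\mathbf C=\boldsymbol\Sigma(w)$. Hence $f(E)\le-\log\det\mathbf C$ if $C_e\ge r_e$ on $E$.*
3. *The gain $f(E)$ is attained at a unique $w^E$. There $\sigma_e\ge r_e$ for $e\in E$, with equality if $w^E_e>0$, and $f(E)=-\log\det\boldsymbol\Sigma(w^E)$. As a function of the data, $f(E)$ is continuously differentiable, with $\partial f(E)/\partial r_e=2w^E_e$.*

*Proof.* See Appendix A. □

### D. Proposed algorithm

We keep the two steps of [1] and change the rule used in the first.

---

**Algorithm 1**

**Require:** $\mathbf S$ and $\mathcal F$.

1. Form $\mathbf R$.
2. GTI: choose $\tilde E\in\mathcal F$ by the rule of Section VI that applies to $\mathcal F$.
3. GWE: return the minimizer $\mathbf L^\#$ of $\mathcal J$ among GGL matrices with edges in $\tilde E$.

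---

For a monotone family the output is feasible. We call a rule *efficient* if it uses polynomially many elementary real operations and calls to solvers for GWE and Problem 2. As in [1], solutions of convex problems are treated as exact.

## IV. ANALYSIS OF PROBLEM 2

The main results of this section are Theorems 1 and 2. The first controls what is lost when edges are removed. The second controls what can be gained when edges are added.

### A. Diminishing returns

When a weight increases, the diagonal must adjust to keep all variances equal to one, and this adjustment pushes the covariances down. We show that it never outweighs the direct effect of the weight.

We use Chen's theorem [12]: *if $\boldsymbol\Sigma$ is the inverse of a nonsingular M-matrix, then so is its entrywise square $\boldsymbol\Sigma\odot\boldsymbol\Sigma$.* The symmetric nonsingular M-matrices are exactly the elements of $\mathbb L_n^+$.

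**Theorem 1.** *Every entry of $\boldsymbol\Sigma(w)$ is non-decreasing in every weight. Consequently, for $0\le w\le w'$ and $v\ge0$,*
$$g(w+v)-g(w)\ \ge\ g(w'+v)-g(w'). \tag{4}$$

*Proof.* Let a dot denote the derivative with respect to $w_{kl}$. Differentiating the inverse gives
$$\dot\sigma_{ij}=\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk}-\sum_a\dot d_a\,\sigma_{ai}\sigma_{aj}. \tag{5}$$
Since $\dot\sigma_{ii}=0$,
$$\sum_a\dot d_a\,\sigma_{ai}^2=2\sigma_{ik}\sigma_{il}\quad\text{for all }i. \tag{6}$$

Let $\mathbf N=(\boldsymbol\Sigma\odot\boldsymbol\Sigma)^{-1}$. By Chen's theorem its off-diagonal entries are non-positive. The entries of $\mathbf N(\boldsymbol\Sigma\odot\boldsymbol\Sigma)=\mathbf I$ are non-negative, so
$$\sum_{b\ne a}|N_{ab}|\,\sigma_{bk}^2\le N_{aa}\sigma_{ak}^2,$$
and the same holds with $l$ in place of $k$. Solving (6) and applying the Cauchy–Schwarz inequality, we get
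$$\tfrac12\dot d_a=N_{aa}\sigma_{ak}\sigma_{al}-\sum_{b\ne a}|N_{ab}|\,\sigma_{bk}\sigma_{bl}\ge0.$$

We may therefore apply Cauchy–Schwarz again, with weights $\dot d_a$. By (6), the sum in (5) is at most $2\sqrt{\sigma_{ik}\sigma_{il}\sigma_{jk}\sigma_{jl}}$. Hence
$$\dot\sigma_{ij}\ge\big(\sqrt{\sigma_{ik}\sigma_{jl}}-\sqrt{\sigma_{il}\sigma_{jk}}\big)^2\ge0.$$
By Lemma 1, every partial derivative of $g$ is then non-increasing in $w$. Integrating along $v$ gives (4). □

Theorem 1 lets us divide the gain of a graph among its edges. List $E=\{e_1,\dots,e_m\}$ in any order, put $w=w^E$, and define the *prices of $E$* by
$$\pi_{e_t}=g(w_{\{e_1,\dots,e_t\}})-g(w_{\{e_1,\dots,e_{t-1}\}}).$$

**Corollary 1.** *The prices are non-negative, $\pi(E)=f(E)$, and*
$$f(A)\ge g(w_A)\ge\pi(A)\quad\text{for all }A\subset E. \tag{7}$$
*In particular, $f(A\cup B)\le f(A)+f(B)$ for all $A,B$, and $f(E)\le h(E)$.*

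*Proof.* The prices telescope to $f(E)$. By (4) and the optimality of $w$, we have $\pi_e\ge g(w)-g(w_{E\setminus\{e\}})\ge0$. If the edges of $A$ are inserted in the listed order, each increases $g$ by at least its price, again by (4). This proves (7).

Applying (7) with $E=A\cup B$ gives subadditivity. Finally, $f(\{e\})\le h_e$ by Lemma 1, using the correlation matrix with $r_e$ on $e$ and zero on all other pairs. □

### B. A lower bound on the total correlation

**Lemma 2.** *Let $w\ge0$ and $\boldsymbol\Sigma=\boldsymbol\Sigma(w)$. Put $x_e=w_e/\omega(\sigma_e)$, with $x_e=0$ if $w_e=0$. Then $0\le x_e\le1$ and*
$$\sum_e x_e\,h(\sigma_e)\le-\log\det\boldsymbol\Sigma. \tag{8}$$

*Proof.* The matrix $\mathbf P=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ is non-negative and $\mathbf I-\mathbf P\succ0$. By Perron–Frobenius, its spectral radius is less than one.

The *weight* of a walk is the product of the entries of $\mathbf P$ along it. A *loop* is a walk $\ell=(v_0,\dots,v_m)$ with $v_m=v_0$ and $m\ge1$. Its *mass* $\mu(\ell)$ is its weight divided by $m$. The loops inside a set $U$ have total mass
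$$\sum_{m\ge1}\operatorname{tr}(\mathbf P_U^m)/m=-\log\det(\mathbf I-\mathbf P_U).$$
By Jacobi's identity for complementary minors, the loops that meet a set $T$ have mass
$$\log\det\big[(\mathbf I-\mathbf P)^{-1}\big]_T=\log\det\boldsymbol\Sigma_T+\sum_{i\in T}\log d_i. \tag{9}$$
By inclusion–exclusion, the loops that visit both $i$ and $j$ have mass $h(\sigma_{ij})$.

For each vertex of $\ell$ other than $v_0$, take the edge through which it is first entered. These edges form a tree $T(\ell)$, whose size is one less than the number of visited vertices. Sum (9) over singletons and subtract the case $T=V$. This gives
$$\sum_e\mu\{\ell:e\in T(\ell)\}=-\log\det\boldsymbol\Sigma. \tag{10}$$

Fix $e=\{i,j\}$ with $w_e>0$. A *crossing* is a walk from $i$ to $j$ with no intermediate visit to either. The total weight of crossings is minus the off-diagonal entry of the Schur complement of $\mathbf I-\mathbf P$ onto $\{i,j\}$. This complement is the inverse of $[\mathbf D^{1/2}\boldsymbol\Sigma\mathbf D^{1/2}]_{\{i,j\}}$, so the total weight is $\omega(\sigma_e)/\sqrt{d_id_j}$. The one-step crossing has weight $w_e/\sqrt{d_id_j}$, which is the fraction $x_e$ of the total. In particular $x_e\le1$.

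A loop that visits both vertices, and reaches $i$ first, splits uniquely into three parts:

- a walk from $v_0$ to $i$ that avoids $j$, possibly of length zero;
- a crossing;
- a walk from $j$ to $v_0$.

Every such triple gives a loop of this kind. Fix the first and third parts. The factor $1/m$ is largest for the one-step crossing, so that choice carries at least the fraction $x_e$ of the mass. For that choice, $e\in T(\ell)$.

The same holds for loops that reach $j$ first. Therefore $\mu\{\ell:e\in T(\ell)\}\ge x_eh(\sigma_e)$, and (10) gives (8). □

### C. Gains from single edges

For an edge set $A$, define the *residual* of a pair $e$ by
$$\delta_e(A)=\Big(\max\big\{0,\ q(r_e)-q(\sigma_e(w^A))\big\}\Big)^2.$$
One GWE call gives all residuals. By Lemma 1 they vanish on $A$.

**Theorem 2.** *Let $A$ be any edge set. For every pair $e$ there is $t\ge0$ with*
$$g(w^A+t\mathbf 1_e)\ge f(A)+\delta_e(A). \tag{11}$$
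*For every edge set $B$,*
$$\sqrt{f(B)}\le\sqrt{f(A)}+\Big(\sum_{e\in B\setminus A}\delta_e(A)\Big)^{1/2}. \tag{12}$$

*Proof.* Let $\boldsymbol\Sigma=\boldsymbol\Sigma(w^A)$ and $\mathbf L=\boldsymbol\Sigma^{-1}$. For (11), write $r=r_e$ and $\sigma=\sigma_e$. If $r\le\sigma$, take $t=0$.

Otherwise, apply the usual proportional scaling update [3]: add $\mathbf R_e^{-1}-\boldsymbol\Sigma_e^{-1}$ to the $2\times2$ block of $\mathbf L$ indexed by $e$. The Schur complement onto this block changes from $\boldsymbol\Sigma_e^{-1}$ to $\mathbf R_e^{-1}$, so the matrix stays positive definite. The weight of $e$ rises by $t=\omega(r)-\omega(\sigma)>0$. The cost falls by
$$h(r)-h(\sigma)-\big(2-\operatorname{tr}(\mathbf R_e\boldsymbol\Sigma_e^{-1})\big)=h(r)-h(\sigma)-h'(\sigma)(r-\sigma).$$
The function $q$ is convex, because $2hh''\ge(h')^2$ is equivalent to $(1+r^2)h(r)\ge r^2$. Hence $h'(\sigma)(r-\sigma)\le2q(\sigma)(q(r)-q(\sigma))$. The cost therefore falls by at least $(q(r)-q(\sigma))^2$, which proves (11).

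For (12), regard the gain of $B$ as a function $F$ of variable data $(\rho_e)_{e\in B}$, in the coordinates $q_e=q(\rho_e)\ge0$. Since $\rho_e=(1-\exp(-q_e^2))^{1/2}$, the function $F$ is continuously differentiable. Let $w$ be the optimal weights on $B$ for these data, and let $x_e$ be as in Lemma 2. Whenever $w_e>0$ we have $\sigma_e(w)=\rho_e$, and so Lemma 1 gives
$$\frac{\partial F}{\partial q_e}=2w_e\frac{q_e}{\omega(\rho_e)}=2x_eq_e .$$
The derivative is zero when $w_e=0$. By Lemma 2,
$$\|\nabla F\|^2=4\sum_e x_e^2\,h(\rho_e)\le4F.$$
Thus $\sqrt{F+\eta}$ is 1-Lipschitz in $(q_e)$ for every $\eta>0$, and so is $\sqrt F$.

Compare the data $\rho_e=r_e$ with the data $\rho_e=\min(r_e,\sigma_e(w^A))$. For the latter, Lemma 1 gives $F\le-\log\det\boldsymbol\Sigma=f(A)$. The squared distance between the two points is $\sum_{e\in B\setminus A}\delta_e(A)$. This proves (12). □

An edge joining two components of $A$ has $\sigma_e=0$, and hence $\delta_e(A)=h_e$. With Corollary 1, this recovers the known identity $f(T)=h(T)$ for forests.

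## V. ANALYSIS OF ALGORITHM 1

We first bound the error for an arbitrary GTI step.

**Theorem 3.** *Let $\mathbf L^\#$ be the GWE solution for any edge set $\tilde E$. Let $\mathbf L^*\in\mathbb L_n^+$ have edge set $E^*$ and weights $w^*$. Then*
$$\mathcal J(\mathbf L^\#)-\mathcal J(\mathbf L^*)\le\sum_{e\in E^*\setminus\tilde E}\min\{h_e,\ 2\max(s_e,0)\,w_e^*\}. \tag{13}$$
*If $\pi$ denotes the prices of the complete graph, then also*
$$\mathcal J(\mathbf L^\#)-\mathcal J(\mathbf L^*)\le\pi(K_n)-\pi(\tilde E). \tag{14}$$

*Proof.* Take $\mathbf S=\mathbf R$. By (4),
$$\mathcal J_0-\mathcal J(\mathbf L^*)\le g(w^*)\le g(w^*_{\tilde E})+\sum_{e\in E^*\setminus\tilde E}g(w_e^*\mathbf 1_e).$$
The first term on the right is at most $f(\tilde E)$. Each summand is at most $f(\{e\})=h_e$. It is also at most $2r_ew_e^*$, by (3) with $\mathbf C=\mathbf I$. This proves (13).

For (14), use $g(w^*)\le f(K_n)=\pi(K_n)$ and $f(\tilde E)\ge\pi(\tilde E)$. □

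Bound (13) implies (1). Keeping only the terms $h_e$ removes the unknown weights. For acyclic graphs, [1, Proposition 4] has the terms $2r_e^2/(1-r_e^2)\ge2h_e$, so (13) improves that bound by a factor of at least two and extends it to all families. Equality holds in (13) when $\mathbf L^*$ is the GWE solution on a forest containing $\tilde E$.

The following is our main result.

**Theorem 4.** *For every $\mathbf S$ as in Section III-B, Algorithm 1 has the following ratios with an efficient GTI step.*

1. *For $k$-partite graphs, the ratio is $1-1/k$. In this case (2) holds for all $\mathbf L^*\in\mathbb L_n^+$.*
2. *For graphs with at most $k$ edges, the ratio is $0.33$.*
3. *For a $p$-swappable family with an efficient membership test, and fixed $p$ and $\epsilon>0$, the ratio is $(1+\sqrt{p+\epsilon})^{-2}$. This gives $1/4-\epsilon$ for matroids and $0.17$ for every degree bound.*
4. *Let $\mathcal F$ be additive. Suppose that a subroutine returns, for any non-negative edge weights, a member of $\mathcal F$ with at least $\alpha$ times the maximum weight. With polynomially many calls to it, the ratio is at least $\alpha/(144(\lceil\log_23n\rceil+5))$.*

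The four parts are proved in Section VI. The next example shows that a new GTI rule is needed.

**Example 1.** Let $k=\binom m2$. Let $\mathbf S$ be a block diagonal correlation matrix, with one $m\times m$ block of correlations $0.6$ and $k$ blocks of size two with correlation $0.5$. The $k$-sparse graph of maximum total similarity is the clique. All eigenvalues of its block are at least $0.4$, so its gain is at most $m\log2.5$. The matching has gain $k\log(4/3)$. Maximizing similarity therefore has ratio $O(k^{-1/2})$.

## VI. GRAPH TOPOLOGY INFERENCE

Throughout, $E^*\in\mathcal F$ attains $f^*$, and we may assume $f^*>0$. In a monotone family, the best feasible single edge has gain at least $f^*/n^2$, by Corollary 1.

### A. $k$-partite graphs

Compute the prices of $K_n$. Color the vertices one at a time, giving each the color that minimizes the total price of its edges to earlier vertices of that color. Let $\tilde E$ contain all pairs with different colors.

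*Proof of Theorem 4, part 1.* Each vertex loses at most the fraction $1/k$ of the price of its edges to earlier vertices. By (7), $f(\tilde E)\ge\pi(\tilde E)\ge(1-1/k)f(K_n)$. □

### B. $k$-sparse graphs

Start from $A_0=\emptyset$. Obtain $A_{t+1}$ by adding to $A_t$ a pair with the largest residual $\delta_e(A_t)$. Return $A_k$.

*Proof of Theorem 4, part 2.* Let $y_t=f(A_t)/f^*\le1$. By (12) with $B=E^*$, the largest residual is at least $(1-\sqrt{y_t})^2f^*/k$. Then (11) gives
$$y_{t+1}-y_t\ge(1-\sqrt{y_t})^2/k.$$
If $y_k=1$ we are done. Otherwise, since $(1-\sqrt y)^{-2}$ is increasing,
$$1\le\int_0^{y_k}\frac{dy}{(1-\sqrt y)^2}=\frac{2\sqrt{y_k}}{1-\sqrt{y_k}}+2\log(1-\sqrt{y_k}).$$
The right side is less than $0.992$ at $y_k=0.33$. Hence $y_k>0.33$. □

### C. Matroid and degree constraints

Start from the best feasible single edge. A *move* adds one edge and removes at most $p$, staying in $\mathcal F$. Make moves as long as one multiplies $f$ by more than $1+\epsilon/n^2$. There are $O(\epsilon^{-1}n^2\log n)$ moves.

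*Proof of Theorem 4, part 3.* Let $A$ be the final set, with weights $w=w^A$ and prices $\pi$. Take the sets $Y_e$ of Definition 1 for $B=E^*$. For $e\in E^*\setminus A$, choose $t$ as in (11). By (4) and (7),
$$\begin{aligned}
f\big((A\setminus Y_e)\cup\{e\}\big)&\ge g(w_{A\setminus Y_e}+t\mathbf 1_e)\\
&\ge g(w_{A\setminus Y_e})+g(w+t\mathbf 1_e)-g(w)\\
&\ge f(A)-\pi(Y_e)+\delta_e(A).
\end{aligned}$$
The stopping rule gives $\delta_e(A)\le\pi(Y_e)+\epsilon f(A)/n^2$. Each edge lies in at most $p$ of the sets $Y_e$, so
$$\sum_{e\in E^*\setminus A}\delta_e(A)\le(p+\epsilon)f(A).$$
By (12), $f^*\le(1+\sqrt{p+\epsilon})^2f(A)$. The two special cases follow from Proposition 1. □

### D. Connected graphs

**Corollary 2.** *Suppose that the pairs with $s_e>0$ form a connected graph. Then the ratio $1-1/k$ is attainable for connected $k$-partite graphs, $k\ge2$. The ratio $1/4-\epsilon$ is attainable for connected graphs with at most $k$ edges, $k\ge n-1$.*

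*Proof.* In the first case, apply part 1. In the second, apply part 3 to the graphs that become forests after deleting at most $k-n+1$ edges. They are the independent sets of the union of a graphic and a uniform matroid, and they include all feasible graphs.

In both cases, delete the chosen edges with $r_e=0$, which does not change the gain. Then join components, one edge with $r_e>0$ at a time, until the graph is connected. This preserves $k$-colorability, creates no cycle, and cannot lower the gain. In the second case at most $k$ edges result.

Finally, every selected edge has $\sigma_e\ge r_e>0$ in the GWE solution. Its endpoints therefore lie in one component of the graph of $\mathbf L^\#$, so that graph is connected (compare [1, Theorem 2]). □

### E. Additive families

A graph with large total weight can have small gain, as in Example 1. The next lemma extracts from such a graph a vertex set on which the gain is large relative to given vertex costs. Put $M=\lceil\log_23n\rceil+2$.

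**Lemma 3.** *Let $c_i>0$ satisfy $c_i\ge c(V)/(3n)$, and define $u_i\in(0,1)$ by $h(u_i)=3c_i$. Suppose that $h(B)\ge Mc(V)$ and that $r_{ij}>u_iu_j$ for all $\{i,j\}\in B$. Then one can efficiently find a nonempty $U\subset V$ with $f(B[U])\ge c(U)/48$.*

*Proof.* See Appendix B. □

Start with $A$ equal to the best feasible single edge, which can be found by calling the subroutine on indicator weights. Repeat the following steps.

1. Compute the prices of $A$. Set $c_i=48\big(f(A)/n+\sum_{e\in A,\,e\ni i}\pi_e\big)$, and define $u_i$ as in Lemma 3.
2. Give $e=\{i,j\}$ the weight $h_e$ if $r_e>u_iu_j$, and zero otherwise. Call the subroutine, and delete the zero weight edges from its answer to obtain $B$.
3. If $h(B)<Mc(V)$, return $A$. Otherwise find $U$ by Lemma 3, and replace $A$ by $A[V\setminus U]\cup B[U]$.

*Proof of Theorem 4, part 4.* We have $c(V)=144f(A)$, so $c_i\ge c(V)/(3n)$. The replacement belongs to $\mathcal F$ by additivity. Gains add over vertex-disjoint graphs, so by (7) its gain is at least
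$$f(A)-\sum_{i\in U}\sum_{e\in A,\,e\ni i}\pi_e+\frac{c(U)}{48}\ \ge\ \Big(1+\frac1n\Big)f(A).$$
Hence there are $O(n\log n)$ iterations.

At termination, split $E^*$ into the set $E_1$ of edges with $r_{ij}\le u_iu_j$ and the remaining set $E_2$. Apply Lemma 1 with $\mathbf C=uu^\top+\operatorname{diag}(1-u_i^2)$. This gives
$$f(E_1)\le-\log\det\mathbf C\le\sum_ih(u_i)=3c(V).$$
The guarantee of the subroutine gives $f(E_2)\le h(E_2)\le h(B)/\alpha$. By subadditivity,
$$f^*\le(3+M/\alpha)\,c(V)\le144(M+3)f(A)/\alpha. \qquad\square$$

## VII. LIMITS OF APPROXIMATION

Weak correlations turn graph learning into a combinatorial problem. Let $\mathbf X$ have entries $r_e$ on $E$ and zeros elsewhere, and suppose that its spectral norm is at most $1/2$. Using $\mathbf L=\mathbf I-\mathbf X$, and $\mathbf C=\mathbf I+\mathbf X$ in Lemma 1, we get
$$\log\det(\mathbf I-\mathbf X)+\operatorname{tr}\mathbf X^2\le f(E)\le-\log\det(\mathbf I+\mathbf X).$$
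Expanding both sides gives
$$\Big|f(E)-\tfrac12\operatorname{tr}\mathbf X^2+\tfrac13\operatorname{tr}\mathbf X^3\Big|\le\tfrac12\operatorname{tr}\mathbf X^4. \tag{15}$$

**Proposition 2.** *Let $\mathcal F$ be monotone. A polynomial time GTI rule with ratio $\beta$ gives, for every fixed $\epsilon>0$, a $(1-\epsilon)\beta$-approximation for the maximum weight subgraph problem in $\mathcal F$.*

*Proof.* Scale the weights $\kappa_e$ into $[0,1]$. Choose rational $r_e$ within relative error $\eta$ of $\eta\sqrt{\kappa_e}/n$. By (15), $f(E)=(1+O(\eta))(\eta/n)^2\kappa(E)$ uniformly in $E$. Take $\eta$ small. □

Thus part 4 of Theorem 4 is optimal up to a factor $O(\log n)$.

For bipartite graphs, ratios above $16/17$ are NP-hard [19]. Ratios above $0.879$ are hard under the Unique Games Conjecture [20], and the preprint [21] announces the underlying Max-Cut bound without that assumption. Under the same conjecture, [20] limits the $k$-partite ratio to $1-1/k+O(k^{-2}\log k)$. The loss $1/k$ in part 1 is then asymptotically optimal.

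For $k$-sparse graphs the maximum weight problem is trivial, but learning is still hard.

**Proposition 3.** *Unless P = NP, there is $\epsilon>0$ such that no polynomial time GTI rule has ratio $1-\epsilon$ for $k$-sparse graphs, with $k$ part of the input.*

*Proof.* There is a constant greater than one within which minimum vertex cover on cubic graphs cannot be approximated unless P = NP [22]. Given a cubic graph $G$ with $N$ vertices, build a graph $H$ as follows. For each vertex $v$, take an edge $a_vb_v$. For each edge $vv'$, form a sequence $a_v,b_v,x,y,z,b_{v'},a_{v'}$ with new vertices $x,y,z$, and join terms at distance at most two.

The graph $H$ has maximum degree seven, and its triangles are the triples of consecutive terms. An edge between terms at distance two lies in only one triangle. In an edge set meeting all triangles, it can be replaced by an edge between consecutive terms. The resulting sets are the vertex covers of $G$ with every edge subdivided four times. Each subdivided edge needs two of its inner vertices, and three if neither end is chosen. Hence a triangle-free subgraph of $H$ within $\Delta$ edges of the maximum size yields a vertex cover of $G$ within $\Delta$ of the minimum size.

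Set $r_e=r$ on $H$ and $r_e=0$ elsewhere, for a small constant $r$. By (15), a subgraph of $H$ with $m$ edges and $T$ triangles has gain
$$mr^2-2Tr^3+O(Nr^4).$$
Try all $k$, including the maximum size of a triangle-free subgraph. For that $k$, a rule with ratio $1-r^2$ returns a subgraph with $(k-m)+2rT=O(r^2N)$. Deleting one edge from each triangle leaves $\Delta\le k-m+T=O(rN)$.

Every vertex cover of $G$ has at least $N/2$ vertices. We obtain a $(1+O(r))$-approximation, which is impossible for small $r$. □

## VIII. CONCLUSION

The two step approach of [1] attains a constant fraction of the optimal likelihood gain for $k$-partite, $k$-sparse, matroid constrained and bounded degree graphs, provided the topology is chosen using prices or residuals. No statistical model or condition number bound is needed.

Several gaps remain. The best efficient ratio for bipartite graphs is not determined, and we do not claim that the constants in parts 2 and 3 of Theorem 4, or the logarithm in part 4, are optimal. For families outside Theorem 4 and Corollary 2, such as graphs with exactly $J>1$ components, we prove only the additive bounds of Theorem 3. We have not evaluated the algorithms experimentally.

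## APPENDIX

### A. Proof of Lemma 1

1. For fixed $w$ and $\mathbf L=\mathbf D-\mathbf W$, the cost is $\operatorname{tr}\mathbf L-\log\det\mathbf L-2\sum_er_ew_e$. It is strictly convex in $\mathbf D$, with compact sublevel sets. Its gradient is $(1-\sigma_{ii})_i$, and its Hessian is $\boldsymbol\Sigma\odot\boldsymbol\Sigma\succ0$. This gives existence, uniqueness and the unit diagonal, and the implicit function theorem gives smoothness. Differentiating at the optimum gives $\partial g/\partial w_e$. The signs follow from $\boldsymbol\Sigma=\mathbf D^{-1/2}\big(\sum_{m\ge0}\mathbf P^m\big)\mathbf D^{-1/2}$, where $\mathbf P=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$.

2. Inequality (3) is a rearrangement of $\log\det(\mathbf{LC})\le\operatorname{tr}(\mathbf{LC})-n$, which is an equality at $\mathbf C=\mathbf L^{-1}$.

3. In (3), take all off-diagonal entries of $\mathbf C$ equal to a number in $(0,1)$ that exceeds every $r_e$. Then $g(w)\to-\infty$ as $\|w\|\to\infty$, so a maximizer exists. It is unique because $\mathcal J$ is strictly convex. The relations between $\sigma_e$ and $r_e$ are the first order conditions. The equality case of (3) then gives $f(E)$.

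   As a function of $r\in(-\infty,1)^E$, the gain is the convex conjugate, evaluated at $2r$, of a closed convex function of $w$ that does not depend on $r$. The maximizer is unique, so the subdifferential is $\{2w^E\}$. A finite convex function with singleton subdifferentials is continuously differentiable. □

### B. Proof of Lemma 3

*Step 1: a lower bound on the gain.* Let $B'\subset B$, and let $(z_e)_{e\in B'}$ satisfy $0\le z_e\le h_e$ and $\sum_{e\ni i}z_e\le c_i$ for all $i$. We claim that
$$f(B')\ge z(B')/4. \tag{16}$$
Call $e=\{i,j\}\in B'$ *heavy* if $h_e\ge\min(c_i,c_j)$, and *light* otherwise.

Order the vertices by increasing $c_i$. Each vertex that is the earlier endpoint of a heavy edge picks one such edge. The picked edges form a forest, since the earliest vertex of a cycle would have picked two. The edge picked by $j$ has $h_e\ge c_j$, which is at least the total of $z$ at $j$. Therefore $f(B')\ge z(\text{heavy})$.

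Now let $e=\{i,j\}$ be light with $u_j\le u_i$, and put $v=u_j^2$. Since $h(u_iu_j)<h_e<h(u_j)/3$, we have
$$(1-u_i^2v)^3>1-v.$$
This forces $u_i^2<1/2$. Otherwise $u_i^2\ge\max(1/2,v)$, whereas

- $(1-v/2)^3\le1-v$ for $v\le1/2$;
- $(1-v^2)^3\le1-v$ for $v\ge1/2$, because there $(1-v)^2(1+v)^3\le27/32$.

Thus $r_e<u_j\le u_i<1/\sqrt2$. In this range $h(t)\le2t^2$. Hence $z_e\le2r_e^2$, and $c_a\le2u_a^2/3$ at both endpoints $a$ of $e$.

Put $w_e=z_e/(3r_e)$ on light edges and zero elsewhere. At every endpoint $i$ of a light edge,
$$\sum_jw_{ij}u_j\le\sum_j\frac{z_{ij}}{3u_i}\le\frac{c_i}{3u_i}\le\frac29u_i.$$
So $\mathbf Wu\le\frac29u$, and the spectral norm of $\mathbf W$ is at most $2/9$. For $|t|\le2/9$ we have $\log(1-t)\ge-t-\frac34t^2$. Also $w_e^2\le2z_e/9$. Using $\mathbf L=\mathbf I-\mathbf W$, we obtain
$$f(B')\ge2\sum_er_ew_e-\frac32\sum_ew_e^2\ge\frac13z(\text{light}).$$
The heavy and light bounds together give (16).

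*Step 2: finding $U$.* Let $h(x,Y)$ be the sum of $h_e$ over the edges of $B$ from $x$ to $Y$. Repeatedly delete a vertex $x$ whose edges to the remaining vertices have total less than $Mc_x$. Since $h(B)\ge Mc(V)$, a nonempty set $V_0$ remains.

Start with $X=Y=V_0$. In round $t=0,1,\dots$ we maintain
$$X\neq\emptyset,\qquad c(X)\ge c(Y),\qquad c(Y)\le2^{-t}c(V),\qquad h(x,Y)\ge(M-t)c_x\ \text{ for }x\in X. \tag{17}$$
At $t=M-1$, these conditions would make $Y$ nonempty with $c(Y)\le c(V)/(6n)$, which is impossible. So it suffices to show that each earlier round either finds $U$ or establishes (17) for $t+1$.

If some $x\in X$ has $c_x\ge c(Y)$, take $U=Y\cup\{x\}$. The star at $x$ gives $f(B[U])\ge h(x,Y)\ge c_x\ge c(U)/2$.

Otherwise, discard vertices from $X$ until $c(Y)\le c(X)\le2c(Y)$. Go through the ordered pairs $(x,y)\in X\times Y$ with $\{x,y\}\in B$. Raise a variable $\zeta_{xy}$ from zero as far as the following constraints allow:
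$$\zeta_{xy}\le h_{xy},\qquad\sum_{y'}\zeta_{xy'}\le c_x,\qquad\sum_{x'}\zeta_{x'y}\le c_y.$$
All other $\zeta_{xy}$ are zero. Let $Z$ be their final sum.

If $Z\ge c(Y)/2$, take $U=X\cup Y$ and $z_{\{x,y\}}=(\zeta_{xy}+\zeta_{yx})/2$. These numbers satisfy the hypotheses of Step 1 and sum to $Z/2$. By (16),
$$f(B[U])\ge Z/8\ge c(Y)/16\ge c(U)/48.$$

If $Z<c(Y)/2$, let $Y'$ contain the $y\in Y$ whose column constraint is tight. Let $X'$ contain the $x\in X$ whose row constraint is slack. Then
$$c(Y')\le Z<c(Y)/2<c(X)-Z\le c(X').$$
For $x\in X'$ and $y\in Y\setminus Y'$ with $\{x,y\}\in B$, we must have $\zeta_{xy}=h_{xy}$. Hence $h(x,Y\setminus Y')\le c_x$, and $(X',Y')$ satisfies (17) for $t+1$. □
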